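\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Kp}{K_\mathrm{p}}
\newcommand{\rd}{\rho^\mathrm{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nm}[1]{\Vert #1\Vert}

\title{\LARGE \bf A short stability proof for continuification control
under limited sensing with $H^1$ kernel mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We simplify the proof of a theorem of Maffettone, Porfiri, and di Bernardo on
the density control of agents that move on a ring and have a finite sensing
radius. Like the original proof, ours concerns classical solutions and requires
the unsensed part of the interaction kernel to lie in $H^1$. One
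Cauchy--Schwarz inequality replaces three separate H\"older--Young estimates.
It gives exponential $L^2$ decay from any prescribed ball of initial errors,
and lowers the sufficient gain from a sum $A+B$ to $\sqrt{A^2+B^2}$. The two
accompanying results on structural perturbations follow from the same
computation. Separately, we show that $L^2$ stability can fail for every gain
if the unsensed kernel has jumps. For kernels of bounded variation, we prove a
substitute in the uniform norm, assuming uniform bounds on the target density
and its derivative.
\end{abstract}

\section{Introduction}
In continuification control, introduced by Nikitin, Canudas-de-Wit, and Frasca
\cite{nikitin}, feedback for a large group of agents is designed on a partial
differential equation and then converted into individual inputs. A law of this
kind for agents on a ring was given in \cite{ring}. It cancels the interactions
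exactly, so each agent needs to know the density on the whole ring.

Maffettone, Porfiri, and di Bernardo \cite{source} studied the same law when
agents sense only up to a finite distance. Let $g$ be the difference between
the truncated and the true interaction kernel, and let $M$ and $L$ bound the
$L^2$ norms of the target density and of its derivative. Their main result
\cite[Theorem~1]{source} is local asymptotic convergence of the density error.
In the quantitative form given by its proof, an error of $L^2$ norm less than
$\gamma$ tends to zero whenever the gain satisfies
\begin{equation}\label{eq:old}
 \Kp>L\nm{g}_2+(M+\gamma/2)\nm{g'}_2 .
\end{equation}
Since $\gamma$ is arbitrary, the result is semiglobal, which is how the recent
review \cite{review} reports it. Higher dimensions are treated in
\cite{highdim}. The proof in \cite{source} is the simplest earlier one that we
know. It differentiates the squared $L^2$ norm of the error and obtains three
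integrals of indefinite sign. Each is bounded by a three-factor H\"older
inequality, followed by Young's convolution inequality.

Our purpose is to remove these three estimates. We keep the Lyapunov function
and the integration by parts of \cite{source}, but read the whole indefinite
part, including the cubic term, as one scalar product on the torus. The norms
of its two factors can be computed exactly, because a periodic function is
orthogonal to its derivative. The Cauchy--Schwarz inequality then proves the
theorem, with the sum in \eqref{eq:old} replaced by the square root of the sum
of the squares. This use of Cauchy--Schwarz is the classical Hilbert--Schmidt
bound for an integral operator \cite[Ch.~10]{axler}.

We assume $g\in H^1$. This hypothesis is not listed in the statement of
\cite[Theorem~1]{source}, but its proof and the condition \eqref{eq:old}
require it. We show by an example that the $L^2$ stability statement is false
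if the hypothesis is simply dropped.

Sections \ref{sec:prel} and \ref{sec:model} fix the notation and the model.
Section \ref{sec:sensing} gives the proof, followed by an independent
discussion of kernels with jumps. Section \ref{sec:pert} recovers the other two
theorems of \cite{source}.

\section{Mathematical preliminaries}\label{sec:prel}
Let $\Sc=\mathbb{R}/2\pi\mathbb{Z}$. Integrals without limits are over $\Sc$,
and $\nm{\cdot}_p$ is the norm of $L^p(\Sc)$ at a fixed time. Subscripts $x$
and $t$ denote partial derivatives, and
\[
 (g*h)(x)=\int g(z)h(x-z)\dd z .
\]
We write $g\in H^1$ if $g$ is absolutely continuous on the circle and
$g'\in L^2$. In that case $(g*h)_x=g'*h$, and periodicity gives
\begin{equation}\label{eq:orth}
 \int gg'\dd z=\frac12\int(g^2)'\dd z=0 .
\end{equation}

By a solution we mean a $C^1$ solution on $\Sc\times[0,T)$, with
$T\leq\infty$. As in \cite{source}, we estimate solutions and do not study
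their existence. All bounds hold on $[0,T)$, and limits as $t\to\infty$ refer
to $T=\infty$.

\section{Continuification control}\label{sec:model}
We use the macroscopic model of \cite{ring,source}. For an integrable
interaction kernel $f$, the density $\rho$ of the agents and the smooth target
density $\rd$, both of mass $N$, obey
\begin{align}
 \rho_t+[\rho\,(f*\rho)]_x&=q,\label{eq:plant}\\
 \rd_t+[\rd\,(f*\rd)]_x&=0,\label{eq:ref}
\end{align}
where $q$ is the control input. Throughout, we assume
\[
 \nm{\rd}_2\leq M,\qquad \nm{\rd_x}_2\leq L\qquad\text{for all }t.
\]
Let $e=\rd-\rho$ and $e_0=e(\cdot,0)$. Subtracting \eqref{eq:plant} from
\eqref{eq:ref} gives
\begin{equation}\label{eq:open}
 e_t=-[e\,(f*\rd)]_x-[\rho\,(f*e)]_x-q .
\end{equation}
The nominal feedback
\begin{equation}\label{eq:q}
 q=\Kp e-[e\,(f*\rd)]_x-[\rho\,(f*e)]_x,
\end{equation}
with $\Kp>0$, therefore yields $e_t=-\Kp e$.

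\section{Limited sensing}\label{sec:sensing}
With sensing radius $\Delta$, the convolution $f*e$ in \eqref{eq:q} is replaced
by $\hat f*e$, where $\hat f$ equals $f$ on $[-\Delta,\Delta]$ and vanishes on
the rest of the circle. Setting $g=\hat f-f$, we obtain from \eqref{eq:open}
\begin{equation}\label{eq:err}
 e_t=-\Kp e+(\rho v)_x,\qquad v=g*e .
\end{equation}

\begin{theorem}[Semiglobal exponential stability]\label{th:main}
Let $g\in H^1$ and $\gamma>0$, and suppose that
\begin{equation}\label{eq:kappa}
 \Kp>\kappa:=\sqrt{L^2\nm{g}_2^2+(M+\gamma/2)^2\nm{g'}_2^2}\,.
\end{equation}
Then every solution of \eqref{eq:err} with $\nm{e_0}_2<\gamma$ satisfies
\begin{equation}\label{eq:decay}
 \nm{e(\cdot,t)}_2\leq\nm{e_0}_2\exp[-(\Kp-\kappa)t].
\end{equation}
\end{theorem}

\begin{proof}
Put $m=\rd-e/2$. Since $\rho=\rd-e$, the product rule gives
\begin{equation}\label{eq:id}
 e\,(\rho v)_x=e\,(\rd_xv+mv_x)-\tfrac12(e^2v)_x .
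\end{equation}
The last term integrates to zero. Inserting $v=g*e$ and $v_x=g'*e$ in the
others, we get from \eqref{eq:err}
\begin{multline}\label{eq:pair}
 \tfrac12(\nm{e}_2^2)_t+\Kp\nm{e}_2^2\\
 =\iint e(x)e(x-z)\,k(x,z)\dd z\dd x,
\end{multline}
where $k(x,z)=\rd_x(x)g(z)+m(x)g'(z)$. In $L^2(\Sc\times\Sc)$, the function
$e(x)e(x-z)$ has norm $\nm{e}_2^2$, and by \eqref{eq:orth} the function $k$ has
norm
\[
 \sqrt{\nm{\rd_x}_2^2\nm{g}_2^2+\nm{m}_2^2\nm{g'}_2^2}\,.
\]
As long as $\nm{e}_2<\gamma$, we have $\nm{m}_2\leq M+\gamma/2$, so
Cauchy--Schwarz bounds the right side of \eqref{eq:pair} by
$\kappa\nm{e}_2^2$, and \eqref{eq:decay} follows by integration. By
\eqref{eq:decay} and continuity, there is no first time at which $\nm{e}_2$
reaches $\gamma$.
\end{proof}

Condition \eqref{eq:old} implies \eqref{eq:kappa}, so Theorem \ref{th:main}
contains the result proved in \cite{source}, with the same norm and the same
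ball of initial errors. The new threshold is strictly smaller when both terms
in \eqref{eq:old} are nonzero, and smaller by a factor $\sqrt2$ when they are
equal.

\subsubsection*{Kernels with jumps}
If $\Delta<\pi$ and $f$ is $C^1$ on $\Sc\setminus\{0\}$, then $g\in H^1$ exactly
when $f(\pm\Delta)=0$. Otherwise $g$ jumps at the edge of the sensing window,
and neither Theorem \ref{th:main} nor the proof in \cite{source} applies. The
next example shows that the conclusion itself can then fail.

The mechanisms behind the example are known. Blow-up for discontinuous kernels
is discussed by Colombo, Crippa, and Spinolo \cite{ccs}, following an example
of Keimer and Pflug. The link between one-dimensional interaction equations and
Burgers' equation is studied in \cite{bcdp}.

\begin{proposition}[Instability with a jump]\label{pr:jump}
Let $\Delta=\pi/2$ and $\rd\equiv c:=N/(2\pi)$. Let $f$ be a smooth odd
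periodic kernel with $f(z)=z/\pi-1$ on $[\pi/2,3\pi/2]$. For all $\Kp>0$ and
$\varepsilon>0$, equation \eqref{eq:err} has a smooth solution, with positive
initial density of mass $N$ and $\nm{e_0}_2<\varepsilon$, such that
$\nm{e}_2\to\infty$ in finite time.
\end{proposition}

\begin{proof}
Here $g(z)=1-z/\pi$ on $(\pi/2,3\pi/2)$ and $g=0$ elsewhere. If $w$ is smooth,
$\pi/2$-periodic, and of mean zero, integration by parts gives
\begin{multline*}
 (g*w_x)(x)=\tfrac12w(x-\tfrac{\pi}{2})+\tfrac12w(x-\tfrac{3\pi}{2})\\
 -\frac1\pi\int_{\pi/2}^{3\pi/2}w(x-z)\dd z=w(x).
\end{multline*}
Hence $e=w_x$ solves \eqref{eq:err} whenever such a $w$ solves
\begin{equation}\label{eq:burgers}
 w_t+ww_x=-\mu w,\qquad \mu=\Kp-c .
\end{equation}

Fix $h>|\mu|$. Take a smooth $\pi/2$-periodic function $\phi$ with values in
$[0,1]$, equal to $1$ on some interval, and with small mean $\bar\phi$. Set
\[
 e_0=h\,(\bar\phi-\phi)/(1-\bar\phi).
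\]
Then $e_0$ has mean zero and attains its minimum $-h$ on an interval. For
$\bar\phi$ small enough, $e_0<c$ and $\nm{e_0}_2<\varepsilon$.

Let $w_0$ be the primitive of $e_0$ with mean zero, and let
$\tau(t)=\int_0^t\exp(-\mu s)\dd s$. Since $h>|\mu|$, there is a finite $T$ with
$\tau(T)=1/h$. For $t<T$ we have $1+\tau e_0>0$, so
\[
 w\bigl(a+\tau(t)w_0(a),t\bigr)=\exp(-\mu t)\,w_0(a)
\]
defines a smooth $\pi/2$-periodic solution of \eqref{eq:burgers}. Its mean is
zero because $\int w_0(1+\tau w_0')\dd a=0$. Changing variables from $x$ to
$a$, we find
\[
 \nm{e}_2^2=\exp(-2\mu t)\int\frac{e_0(a)^2}{1+\tau(t)e_0(a)}\dd a .
\]
The interval on which $e_0=-h$ makes this diverge as $t\uparrow T$.
\end{proof}

The initial errors in this example are narrow but deep. Stability is restored
if errors are measured in the uniform norm, which is also the norm paired with
kernels of bounded variation in \cite{ccs}. This class of kernels includes the
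truncated Morse kernels simulated in \cite{source}.

\begin{theorem}[Stability in the uniform norm]\label{th:bv}
Let $g$ have finite total variation $\mathrm{TV}(g)$ on $\Sc$, and assume
$\nm{\rd}_\infty\leq M_\infty$ and $\nm{\rd_x}_\infty\leq L_\infty$ for all
$t$. Let $\gamma>0$ and
\[
 \Kp>\kappa_\infty:=L_\infty\nm{g}_1+(M_\infty+\gamma)\mathrm{TV}(g).
\]
Then every solution of \eqref{eq:err} with $\nm{e_0}_\infty<\gamma$ satisfies
\[
 \nm{e(\cdot,t)}_\infty\leq\nm{e_0}_\infty\exp[-(\Kp-\kappa_\infty)t].
\]
In particular, it decays exponentially in $L^2$.
\end{theorem}

\begin{proof}
We use the standard first-contact argument. Fix $\nm{e_0}_\infty<b<\gamma$ and
$0<\lambda<\Kp-\kappa_\infty$, and let $r(t)=b\exp(-\lambda t)$. Suppose there
is a first time at which $|e|=r$ at some point. At that point $e_x=0$ and
$|e|_t\geq-\lambda r$, and \eqref{eq:err} reads
\[
 e_t=-\Kp e+\rd_xv+(\rd-e)v_x .
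\]
Since $|v|\leq\nm{g}_1r$ and $|v_x|\leq\mathrm{TV}(g)\,r$, this gives
$|e|_t\leq-(\Kp-\kappa_\infty)r<-\lambda r$, a contradiction. Thus
$\nm{e}_\infty<r$ at all times. Let $b\downarrow\nm{e_0}_\infty$ and
$\lambda\uparrow\Kp-\kappa_\infty$.
\end{proof}

\section{Structural perturbations}\label{sec:pert}
We return to the $L^2$ setting and recover Theorems 2 and 3 of \cite{source}.

\subsection{Disturbances of the velocity field}
Suppose that a periodic field $d(x,t)$, Lipschitz in $x$, is added to the
velocity $f*\rho$ in \eqref{eq:plant}. Under the nominal feedback \eqref{eq:q},
\begin{equation}\label{eq:dist}
 e_t=-\Kp e+(\rho d)_x .
\end{equation}

\begin{theorem}[Ultimate bound with disturbances]
Assume $\nm{d}_\infty\leq D_1$ and $\nm{d_x}_\infty\leq D_2$ for all $t$, and
$2\Kp>D_2$. Then every solution of \eqref{eq:dist} is bounded in $L^2$, and
\[
 \limsup_{t\to\infty}\nm{e}_2\leq\frac{2LD_1+2MD_2}{2\Kp-D_2}.
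\]
\end{theorem}

\begin{proof}
Let $a=\Kp-D_2/2$ and $b=LD_1+MD_2$. Identity \eqref{eq:id} holds almost
everywhere with $d$ in place of $v$. Hence
\begin{align*}
 (\nm{e}_2^2)_t&\leq-2\Kp\nm{e}_2^2+2\nm{e}_2\nm{\rd_xd+md_x}_2\\
 &\leq-2a\nm{e}_2^2+2b\nm{e}_2\\
 &\leq-a\,(\nm{e}_2^2-b^2/a^2).
\end{align*}
Integrating gives $\nm{e}_2^2\leq b^2/a^2+\nm{e_0}_2^2\exp(-at)$.
\end{proof}

\subsection{Errors in the interaction kernel}
Suppose that both convolutions in \eqref{eq:q} are computed with a kernel
$\tilde f$ instead of $f$, and now write $g=\tilde f-f$. Then \eqref{eq:open}
becomes
\begin{equation}\label{eq:ker}
 e_t=-\Kp e+[\rho\,(g*e)]_x+[e\,(g*\rd)]_x .
\end{equation}

\begin{theorem}[Stability with a perturbed kernel]
Let $g\in H^1$ and $\gamma>0$, define $\kappa$ as in \eqref{eq:kappa}, and
suppose that $\Kp>\tilde\kappa:=\kappa+M\nm{g'}_2/2$. Then every solution of
\eqref{eq:ker} with $\nm{e_0}_2<\gamma$ satisfies \eqref{eq:decay} with
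$\tilde\kappa$ in place of $\kappa$.
\end{theorem}

\begin{proof}
After integration by parts, the last term of \eqref{eq:ker} adds
$\frac12\int e^2(g'*\rd)\dd x$ to the right side of \eqref{eq:pair}. By
Cauchy--Schwarz, $|g'*\rd|\leq M\nm{g'}_2$. The right side is therefore at most
$\tilde\kappa\nm{e}_2^2$ while $\nm{e}_2<\gamma$, and we conclude as in Theorem
\ref{th:main}.
\end{proof}

The threshold $\tilde\kappa$ does not exceed the one in \cite{source}, which is
$L\nm{g}_2+(3M+\gamma)\nm{g'}_2/2$.

\section{Conclusions}
For a kernel mismatch in $H^1$, the limited-sensing theorem of \cite{source}
follows from one identity and one Cauchy--Schwarz inequality, under a weaker
condition on the gain. The same identity handles velocity disturbances and
kernel errors. When the mismatch has jumps, $L^2$ stability can fail, but a
large gain still gives stability in the uniform norm under the hypotheses of
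Theorem \ref{th:bv}. All of these results concern classical solutions of the
macroscopic model. We do not claim that the thresholds are optimal, and we do
not estimate the error made in passing to finitely many agents.

\end{document}
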